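# Exact Recovery of Gaussian Mixtures with Many Small Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far apart the centers of a Gaussian mixture must be for $n$ points in $\mathbb R^p$ to be clustered without a single error. The centers are arbitrary, and the number of clusters $K$ may be as large as $n/2$. The sharp cutoff was known for $K$ up to order $\log n/\log\log n$. For nearly equal cluster sizes, we show that the known formula persists when $p\ll\log n$, but that its $\log n$ must be replaced by $\log(nK)$ when $p\gg\log K$. For exactly equal sizes the cutoff can be strictly smaller. We identify it in these regimes too, down to clusters of two points, outside one explicit range of parameters. Size-constrained $K$-means attains all of these cutoffs.

## 1 Introduction

Suppose that a large collection of records describes an unknown set of entities. Each record is a noisy measurement of the feature vector of one entity, and no record carries a label. We would like to group the records by entity without any mistake. Classical mixture models have a few entities with many records each. In entity resolution, the number of entities can be comparable to the number of records [5].

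Whether the task is possible depends on the smallest distance $\Delta$ between two feature vectors. Take $K$ clusters of about $m=n/K$ points each, with standard Gaussian noise in dimension $p$. Ndaoud [2] found the sharp cutoff for $K=2$. Chen and Yang [1] showed that it equals
$$\Delta^2=4\Big(1+\sqrt{1+\tfrac{p}{m\log n}}\Big)\log n \tag{1}$$
for $K$ up to a small multiple of $\log n/\log\log n$. For general $K$, Even, Giraud and Verzelen [3] determined the necessary separation up to constant factors. Recent work with a growing number of components [4] gives sharp bounds on the fraction of errors below (1).

In this paper we find the sharp constant for exact recovery with polynomially, and even linearly, many clusters. Two effects appear that are invisible for small $K$. First, the cutoff depends on whether the dimension allows a center to have many close neighbors. Second, it depends on whether the cluster sizes are known exactly: letting them vary by a single point can raise the cutoff by a constant factor. Our results are statistical, and we make no claim about running time.

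Clustering into small groups is related to database alignment, in which each of several databases holds one record per entity. Collier and Dalalyan [6] gave the minimax separation for two databases up to constants. Dai, Cullina and Kiyavash [7] gave a sharp threshold for jointly Gaussian features. We use three techniques from their analysis: a Chernoff bound evaluated as a determinant, a cycle decomposition in which transpositions are the worst case, and a second moment argument over transpositions. Sharp thresholds for several jointly Gaussian databases appear in [8, 9], and the exact recovery threshold of [9] has the same dependence on $m-1$ as ours. In our problem the centers follow no distribution, and the records are not sorted into databases.

## 2 Model

**Notation.** For a nonempty set $A\subseteq[n]$, let $P_A=\mathbf 1_A\mathbf 1_A^\top/|A|$. For a partition $\mathcal C$, let $P_{\mathcal C}=\sum_{C\in\mathcal C}P_C$, which is an orthogonal projection. We write $\|B\|_2$, $\|B\|_3$ and $\|B\|_{\rm op}$ for the Frobenius, Schatten-3 and operator norms. Limits are taken as $n\to\infty$, and all $o(\cdot)$ terms are uniform over centers and partitions.

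### 2.1 General problem formulation

Let $n=Km$ with integers $K,m\ge2$. We observe
$$X_i=\mu_{z(i)}+Z_i\in\mathbb R^p,\qquad i\in[n],$$
where the $Z_i\sim\mathcal N(0,I)$ are independent. The centers are unknown and satisfy only $\|\mu_k-\mu_l\|\ge\Delta$ for $k\ne l$. In matrix form, $X=M+Z$.

The goal is to recover the partition $\mathcal G=\{G_1,\dots,G_K\}$, where $G_k=z^{-1}(k)$. It belongs to the class $\mathcal P_\delta$ of partitions into $K$ clusters with sizes in $[(1-\delta)m,(1+\delta)m]$. Sizes are *equal* if $\delta=0$. They are *nearly equal* if $1/m\le\delta=o(1)$, which forces $m\to\infty$. The *worst-case error* of an estimator is the supremum of $\Pr[\hat{\mathcal G}\neq\mathcal G]$ over all such centers and partitions.

**Size-constrained $K$-means.** This estimator maximizes $\operatorname{tr}X^\top P_{\mathcal C}X$ over $\mathcal C\in\mathcal P_\delta$. It does not use $\Delta$. For a competitor $\mathcal C\ne\mathcal G$ and a symmetric matrix $B$, put
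$$V=(P_{\mathcal C}-I)M,\qquad S=\|V\|_2^2,\qquad R=S/\Delta^2,\qquad Q(B)=\operatorname{tr}Z^\top BZ-p\operatorname{tr}B .$$
Then $P_{\mathcal C}V=0$, and
$$S=\sum_{C\in\mathcal C}S_C,\qquad S_C=\frac1{|C|}\sum_{\{i,j\}\subseteq C}\|\mu_{z(i)}-\mu_{z(j)}\|^2. \tag{2}$$
The estimator succeeds if every competitor has negative gain
$$T(\mathcal C)=\operatorname{tr}X^\top(P_{\mathcal C}-P_{\mathcal G})X=-S+2\langle V,Z\rangle+Q(P_{\mathcal C}-P_{\mathcal G}).$$

### 2.2 Separation measure

Let $\bar p=p/(m-1)$ and
$$J=\frac{\Delta^4}{8\Delta^2+16\bar p},\qquad\text{equivalently}\qquad \Delta^2=4\Big(1+\sqrt{1+\bar p/J}\Big)J .$$
Multiplying $\Delta^2$ by $t\ge1$ multiplies $J$ by a factor between $t$ and $t^2$. A sharp cutoff for $J$ is therefore a sharp cutoff for $\Delta^2$. For large $m$, formula (1) reads $J\sim\log n$. We will often use
$$\Delta^2\ge8J,\qquad\Delta^4\ge16J\bar p. \tag{3}$$

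We consider two regimes, each with an effective number of neighbors $\kappa$.

- In the *high regime*, $p/\log K\to\infty$, and we set $\kappa=K$.
- In the *low regime*, $p/\log n\to0$, and we set $\kappa=2$.

If both apply, then $\log K=o(\log n)$ and the two choices give the same cutoffs. Up to subsequences, the only case in neither regime is $p\asymp\log K\asymp\log n$.

## 3 Results

Throughout, $\varepsilon\in(0,1)$ is fixed and one of the two regimes holds.

**Nearly equal sizes.** Here the typical error moves one point to a wrong cluster.

**Theorem 1 (Achievability).** *If sizes are nearly equal and $J\ge(1+\varepsilon)\log(n\kappa)$, then size-constrained $K$-means has worst-case error $o(1)$.*

**Theorem 2 (Converse).** *If sizes are nearly equal and $J\le(1-\varepsilon)\log(n\kappa)$, then every estimator has worst-case error $1-o(1)$.*

In the high regime the cutoff is therefore
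$$\Delta^2=4\Big(1+\sqrt{1+\tfrac{p}{m\log(nK)}}\Big)\log(nK).$$
It exceeds (1) by a constant factor whenever $K$ is polynomial in $n$.

**Equal sizes.** Here the typical error exchanges two points. Any cluster size $m\ge2$ is allowed.

**Theorem 3 (Achievability).** *Let sizes be equal. In the high regime, assume also that $K\le\sqrt n$ or that $p/(m\log n)\to\infty$. If $J\ge(1+\varepsilon)\frac12\log(nm\kappa)$, then size-constrained $K$-means has worst-case error $o(1)$.*

**Theorem 4 (Converse).** *If sizes are equal and $J\le(1-\varepsilon)\frac12\log(nm\kappa)$, then every estimator has worst-case error $1-o(1)$.*

The cutoffs for $J$ are as follows.

| | $p\gg\log K$ | $p\ll\log n$ |
|---|---|---|
| Nearly equal sizes | $\log(nK)$ | $\log n$ |
| Equal sizes | $\log n$, under the assumption of Theorem 3 | $\frac12\log(nm)$ |

For example, with clusters of a fixed size $m$, the cutoff is $\Delta^2=4\sqrt{p\log n/(m-1)}$ when $p\gg\log n$, and $\Delta^2=4\log n$ when $p\ll\log n$.

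We do not determine the constant in two ranges. One is $p\asymp\log K\asymp\log n$. The other is that of equal sizes with $K>\sqrt n$ and $\log n\ll p=O(m\log n)$. In the latter, Theorem 4 and Lemma 5.1 place the cutoff for $J$ between $\log n$ and $2\log K$.

## 4 Nearly equal sizes

### 4.1 Achievability analysis

We take a union bound over competitors. Lemma 4.1 is a Chernoff bound, and Lemma 4.2 relates $R$ to the number of misplaced points. Lemma 4.3 shows that a competitor wins with probability about $e^{-JR}$, once we set aside a part of the noise that many competitors share. Lemma 4.4 counts the competitors.

From Definition 4.1 to the end of this subsection we assume $m\to\infty$ and $\delta=o(1)$, allowing $\delta=0$. The constant $\eta\in(0,1/10)$ will be chosen small in terms of $\varepsilon$, and $n$ is large in terms of $\eta$.

**Lemma 4.1.** *Let $B\preceq P_{\mathcal C}$ be symmetric and $0<\lambda\le1/4$. Then*
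$$\log\mathbb E\,e^{\lambda(-S+2\langle V,Z\rangle+Q(B))}\le-\lambda(1-2\lambda)S+p\lambda^2\Big(\|B\|_2^2+\tfrac{8\lambda}3\|B\|_3^3\Big).$$
*For any symmetric $B\preceq I$, the last term alone bounds $\log\mathbb E\,e^{\lambda Q(B)}$.*

*Proof.* Let $\beta_j$ be the eigenvalues of $B$, and let $f(t)=-\log(1-t)-t$. Gaussian integration shows that the left side equals
$$-\lambda S+2\lambda^2\operatorname{tr}V^\top(I-2\lambda B)^{-1}V+\frac p2\sum_jf(2\lambda\beta_j).$$
We have $(I-2\lambda B)^{-1}\preceq(I-2\lambda P_{\mathcal C})^{-1}$ and $P_{\mathcal C}V=0$, so the trace is at most $S$. Finally, $f(t)\le t^2/2+2|t|^3/3$ for $t\le1/2$. The second claim is the same computation with $V=0$. ∎

**Definition 4.1.** A *cell* is a nonempty set $C\cap G_k$ with $C\in\mathcal C$. A cluster $C\in\mathcal C$ is *pure* if one of its cells has at least $(1-\eta)|C|$ points, and *mixed* otherwise.

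The main cell of a pure cluster contains more than half of some $G_k$. We call that pure cluster $C_k$, and put
$$I_k=C_k\setminus G_k,\qquad O_k=G_k\setminus C_k,\qquad d=\sum_k|I_k|.$$
True clusters with no pure counterpart are *broken*. Let $c$ be their number, which is also the number of mixed clusters.

The *core* $C^\circ$ of a mixed cluster is the union of its cells of size at least $\eta|C|$. Put
$$x_C=1-\frac{|C^\circ|}{|C|},\qquad u_C=x_C(2-x_C),\qquad D=d+\frac m2\sum_{C\text{ mixed}}u_C .$$

**Lemma 4.2.** *Every competitor satisfies*
$$R\ge(1-2\eta)D,\qquad R\ge\frac{\eta mc}3,\qquad R\ge\frac12,\qquad \sum_k\sum_{i\in I_k}\|\mu_{z(i)}-\mu_k\|^2\le2S .$$

*Proof.* For a pure cluster, keep in (2) only the pairs between $I_k$ and the main cell. This gives
$$S_{C_k}\ge(1-\eta)\sum_{i\in I_k}\|\mu_{z(i)}-\mu_k\|^2\ge(1-\eta)|I_k|\Delta^2 .$$
If a mixed cluster has cells of relative sizes $f_j$, then $S_C\ge\frac12|C|\Delta^2(1-\sum_jf_j^2)$. Here
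$$1-\sum_jf_j^2\ge1-(1-x_C)^2-\eta x_C\ge(1-\eta)u_C,\qquad 1-\sum_jf_j^2\ge1-\max_jf_j\ge\eta .$$
Summing over clusters gives the first, second and fourth claims. The third follows because $\mathcal C\ne\mathcal G$ forces $d\ge1$ or $c\ge1$. ∎

**Lemma 4.3.** *Let $J\ge\frac12\log n$. There is an event $\mathcal E$ of probability $1-o(1)$ such that every competitor satisfies*
$$\Pr[T(\mathcal C)\ge0,\ \mathcal E]\le\exp\big(-(1-O(\sqrt\eta))JR\big).$$

*Proof.* At most $(K2^{2m})^{1/\eta}$ nonempty sets $A$ meet at most $1/\eta$ true clusters. For each of them, $Q(P_A)+p\sim\chi^2_p$. Let $t=(2m+2\log n)/\eta$, and let $\mathcal E$ be the event that all these sets satisfy $|Q(P_A)|\le2\sqrt{pt}+2t$. By Lemma A.1, $\Pr[\mathcal E]\to1$. Since $t=o(mJ)$, (3) gives $2\sqrt{pt}+2t=o(m\Delta^2)$.

Define $B=B_1+B_2$, where
$$B_1=\sum_{C_k\text{ pure}}(P_{C_k}-P_{G_k}),\qquad B_2=\sum_{C\text{ mixed}}\big(P_C-(1-x_C)P_{C^\circ}\big),$$
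and $P_\emptyset=0$. Clearly $B\preceq P_{\mathcal C}$. The remainder $P_{\mathcal C}-P_{\mathcal G}-B$ is a combination of at most $2c$ of the matrices $P_A$ above, with coefficients in $[-1,1]$. By Lemma 4.2, on $\mathcal E$ we have
$$T(\mathcal C)=-S+2\langle V,Z\rangle+Q(B)+o(S). \tag{4}$$

Next we bound the norms of $B_1$. We have
$$\|P_{C_k}-P_{G_k}\|_2^2=2-\frac{2|C_k\cap G_k|^2}{|C_k||G_k|}\le\frac{2|I_k|}{|C_k|}+\frac{2|O_k|}{|G_k|}\le6\eta .$$
Each point lies in at most two of the sets $C_k\cup G_k$, so $\|B_1\|_{\rm op}\le2\sqrt{6\eta}$. Distinct summands of $B_1$ have nonpositive inner products. Also, $\sum_k|O_k|-d$ is the total size of the mixed clusters minus that of the broken ones, so it is at most $2\delta mc$. Hence
$$\|B_1\|_2^2\le\frac{4(d+\delta mc)}{(1-\delta)m}.$$

The block of $B_2$ on a mixed cluster $C$ is zero on $C^\circ\times C^\circ$ and equals $1/|C|$ elsewhere. Thus $\|B_2\|_2^2=\sum_Cu_C$, $\|B_2\|_{\rm op}\le1$ and $\langle B_1,B_2\rangle\le0$. The triangle inequality and the bound $(a+b)^3\le36a^3+\frac32b^3$ for $a,b\ge0$ now give
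$$\|B\|_2^2+\tfrac23\|B\|_3^3\le(1+O(\sqrt\eta))\|B_1\|_2^2+2\|B_2\|_2^2\le(1+O(\sqrt\eta))\frac{4R}m .$$
The last step uses Lemma 4.2, which also gives $\delta mc=o(R)$.

Take $\lambda=2J/\Delta^2=\Delta^2/(4\Delta^2+8\bar p)\le1/4$. Then
$$\lambda(1-2\lambda)\Delta^2-4\bar p\lambda^2=J,\qquad4\bar p\lambda^2\le J,\qquad\lambda S=2JR .$$
So the right side of Lemma 4.1 is at most $-(1-O(\sqrt\eta))JR$. Markov's inequality and (4) finish the proof. ∎

**Definition 4.2.** A *description* of a competitor is an outcome of a fixed random procedure from which the competitor can be read off. The procedure may depend on $\mathcal G$ and on the centers. The *cost* $H(\mathcal C)$ is minus the logarithm of the probability of that outcome. Consequently $\sum_{\mathcal C}e^{-H(\mathcal C)}\le1$.

An integer $j\ge0$ can be described at cost $O(j+1)$. To describe labels we use the weights
$$w(k,l)=\frac1\kappa\exp\big(-\gamma\|\mu_k-\mu_l\|^2/\Delta^2\big),$$
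with $\gamma=0$ in the high regime and $\gamma=3p$ in the low regime. In both cases $\gamma=o(\log n)$, and $\sum_lw(k,l)\le1$ by Lemma A.2.

**Lemma 4.4.** *The broken and mixed clusters can be described at cost at most*
$$2(1+\delta)(D-d)\log\kappa+o(R\log n).$$
*Given these, the competitor can be described at further cost at most $d\log(n\kappa)+o(R\log n)$.*

*Proof.* Describe $c$ and the broken clusters. Describe each core by $\lfloor1/\eta\rfloor$ true clusters and a subset of each. By Lemma 4.2, all of this costs $O(1+c(m+\log n)/\eta)=o(R\log n)$.

For a mixed cluster $C$, averaging in (2) gives a label $k$ with $\sum_{i\in C}\|\mu_{z(i)}-\mu_k\|^2\le2S_C$. Choose $k$ uniformly. Then select each $i\in[n]$ independently with probability $w(k,z(i))/2$. These probabilities are at most $1/2$ and sum to at most $m$. The selected set therefore equals $C\setminus C^\circ$ with probability at least
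$$e^{-2m}\prod_{i\in C\setminus C^\circ}\tfrac12w(k,z(i)).$$
The cost for $C$ is at most $x_C|C|\log\kappa+2\gamma S_C/\Delta^2+O(m+\log n)$. Summing over $C$ and using $x_C\le u_C$ proves the first claim.

It remains to describe the sets $I_k$, since these and the mixed clusters determine $\mathcal C$. Describe $d$. Then, $d$ times, choose a point $i$ uniformly and its destination $k$ with probability $w(z(i),k)$. By Lemma 4.2, this costs at most $d\log(n\kappa)+2\gamma R+O(d+1)$. ∎

**Proof of Theorem 1.** Let $L=\log(n\kappa)$, so that $L\ge2\log\kappa$. Lemmas 4.2 and 4.4 give
$$H(\mathcal C)\le(1+\delta)LD+o(R\log n)\le(1+3\eta)LR .$$
For small enough $\eta$, Lemma 4.3 then bounds the error probability by
$$o(1)+\sum_{\mathcal C\ne\mathcal G}e^{-H(\mathcal C)}e^{-\varepsilon LR/2}\le o(1)+e^{-\varepsilon L/4}=o(1).\qquad∎$$

### 4.2 Converse analysis

We construct a prior under which some local change of the true labeling has a higher likelihood. As in [1, 2], the effect of the dimension comes from a Gaussian prior on the centers. Lemma 4.5 estimates the probability that a point is drawn toward a wrong cluster. Lemma 4.6 shows that moving or exchanging such points raises the likelihood.

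The construction serves both converses and allows any $m\ge2$. Let $L$ be $\log(n\kappa)$ or $\frac12\log(nm\kappa)$, as appropriate. Decreasing $\Delta$ enlarges the parameter space, so we may assume $J=(1-\varepsilon)L$.

**Prior on labelings.** Let $r=\lceil m/\log n\rceil$. For each label, fix $m-r\ge1$ *anchor* points that carry it. The other $Kr=n^{1-o(1)}$ points are *free*. The labeling is uniform on a family $\mathcal Z$, specified later, whose members respect the anchors. Distinct members give distinct partitions, so the Bayes estimator maximizes the likelihood over $\mathcal Z$.

**Prior on centers.** In the low regime, set $\mu_k=k\Delta e_1$, and call labels $2j-1$ and $2j$ *neighbors*. For a free point $i\in G_k$ and the neighbor $l$ of $k$, let $\mathcal A_{il}$ be the event that $X_i$ is closer to $\mu_l$ than to $\mu_k$.

In the high regime, any two distinct labels are neighbors. Draw the centers independently from $\mathcal N(0,sI)$, where $ps=(1+\varepsilon/8)\Delta^2/2$. Let $Y_k$ be the mean observation of the anchors of label $k$, and let $t=(1+\varepsilon/4)\Delta^2/2$. For a free point $i\in G_k$ and $l\ne k$, define
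$$\mathcal A_{il}=\{\langle Z_i,Y_l\rangle\ge t/2,\ \ \langle Z_i,Y_k\rangle\le-t/2\}.$$

**Lemma 4.5.** *There is a number $q\ge e^{-(1-\varepsilon/2)L}$ such that the following hold with probability $1-o(1)$ over the centers and anchors.*

1. *The centers are $\Delta$-separated.*
2. *Given the centers and anchors, events $\mathcal A_{il}$ with different $i$ are independent. Moreover, $\Pr[\mathcal A_{il}]=q\,n^{o(1)}$, and $\Pr[\mathcal A_{il}\cap\mathcal A_{il'}]\le q^{3/2}n^{o(1)}$ for $l\ne l'$.*
3. *In the high regime, $\mathcal A_{il}$ implies $\langle X_i,Y_l-Y_{z(i)}\rangle\ge\varepsilon\Delta^2/20$.*

*Proof.* Independence is immediate. In the low regime, take $q=e^{-\Delta^2/8}$. Then $\Delta^2/8=(1+o(1))J$, each label has at most one neighbor, and the claim is the Gaussian tail estimate.

In the high regime, let $v=ps+\bar p$, and note that $(m-r)/(m-1)\to1$. Since $p/\log K\to\infty$, Lemma A.1, polarization and a union bound give, for all $k,l$,
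$$\langle\mu_k,\mu_l\rangle=ps\,(\mathbf 1_{k=l}+o(1)),\qquad\langle Y_k,Y_l\rangle=v\,(\mathbf 1_{k=l}+o(1)).$$
This proves claim 1.

Given the centers, $\langle\mu_k,Y_l-\mu_l\rangle$ is a centered normal variable of variance $O(\Delta^2/m)$. By (3), $m\Delta^2\ge4\sqrt{Jp}\gg\log K$. So all $K^2$ of these variables are $o(\Delta^2)$ with high probability. Hence $\langle\mu_k,Y_k-Y_l\rangle=(1+o(1))ps$ for $k\neq l$. Claim 3 follows from $t-ps=\varepsilon\Delta^2/16$.

For claim 2, take $q=e^{-t^2/(4v)}$. We have $t^2/(4v)\asymp\log n$ and
$$t^2/(4v)\le(1+\varepsilon/4)^2J\le(1-\varepsilon/2)L .$$
The two normal variables defining $\mathcal A_{il}$ have variances $(1+o(1))v$ and correlation $o(1)$. Integrating their density over a square of side $\sqrt v$ at the corner of $\mathcal A_{il}$ gives the lower bound on $\Pr[\mathcal A_{il}]$. The tail of their difference gives the upper bound. Finally, $\mathcal A_{il}\cap\mathcal A_{il'}$ implies $\langle Z_i,Y_l+Y_{l'}-Y_{z(i)}\rangle\ge3t/2$, and this variable has variance $(3+o(1))v$. ∎

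**Lemma 4.6.** *With probability $1-o(1)$, the following hold for all neighbors $k,l$ and all free points $i\in G_k$ and $j\in G_l$.*

1. *If $|G_k|=|G_l|=m$ and $\mathcal A_{il}\cap\mathcal A_{jk}$ occurs, then exchanging $i$ and $j$ strictly increases the likelihood.*
2. *If $\mathcal A_{il}$ occurs, then moving $i$ to $G_l$ strictly increases the likelihood. In the high regime we assume here that $|G_k|=m$, $|G_l|=m-1$ and $p/\log n\to\infty$.*

*Proof.* In the low regime the centers are fixed, and both claims are immediate.

In the high regime, let $Y_k'$ be the mean observation in $G_k\setminus\{i\}$. Let $Y_l'$ be the mean in $G_l\setminus\{j\}$ for an exchange, and in $G_l$ for a move. Each is a mean of $m-1$ points that include the anchors. The vectors $Y_k'-Y_k$ and $Y_l'-Y_l$ are independent of the observations being relabeled. They are centered normal, with variance $\frac1{m-r}-\frac1{m-1}=o(1/m)$ per coordinate.

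With high probability, every observation has squared norm $O(\Delta^2+p)$. By a union bound and (3), replacing $Y$ by $Y'$ then changes each inner product with a relabeled observation by
$$o\big(\sqrt{(\Delta^2+p)\log n/m}\big)=o(\Delta^2). \tag{5}$$

Up to terms that depend only on the data and the multiset of sizes, the log likelihood is
$$\sum_k\frac{s\,\|\sum_{a\in G_k}X_a\|^2}{2(1+s|G_k|)} .$$
An exchange changes it by a positive multiple of $\langle X_i-X_j,Y_l'-Y_k'\rangle$. This is positive by (5) and Lemma 4.5.

For a move, note that given $m-1$ points of a cluster with mean $Y'$, a further point has an isotropic normal law. Its variance is fixed and its mean is $\omega Y'$, where $\omega=\frac{(m-1)s}{1+(m-1)s}$. So the move increases the likelihood exactly when
$$2\langle X_i,Y_l'-Y_k'\rangle>\omega\|Y_l'\|^2-\omega\|Y_k'\|^2 .$$
Each term on the right has law $s\chi_p^2$. Since $p\gg\log n$, their difference is uniformly $o(ps)=o(\Delta^2)$ with high probability. Again (5) and Lemma 4.5 apply. ∎

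To prove a converse, it now suffices to show the following for every $z\in\mathcal Z$: with probability $1-o(1)$, some other member of $\mathcal Z$ has a strictly larger likelihood. The Bayes error then tends to one. So does the worst-case error, because the centers are separated with probability $1-o(1)$.

**Proof of Theorem 2.** If $\log K=o(\log n)$, the two values of $L$ are asymptotically equal. The claim then follows from Theorem 4, proved in Section 5.2, because $\mathcal P_0\subseteq\mathcal P_\delta$. Passing to a subsequence, we may thus assume $\log K\asymp\log n$.

In the high regime we then have $p\gg\log n$. Let $\mathcal Z$ consist of the labelings with $\lfloor K/3\rfloor$ clusters of size $m-1$, equally many of size $m+1$, and the rest of size $m$. Consider moves from a cluster of size $m$ to a cluster of size $m-1$.

In the low regime, let $\mathcal Z$ consist of the labelings with sizes in $\{m-1,m,m+1\}$ in which any two neighbors have total size $2m$. Consider moves from the larger of two neighbors to the other, breaking ties arbitrarily.

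In both cases there are $n^{1-o(1)}\kappa$ such moves $(i,l)$ of free points, and each stays within $\mathcal Z$. Let $\Xi$ count those for which $\mathcal A_{il}$ occurs. Conditionally on centers and anchors as in Lemma 4.5,
$$\mathbb E\,\Xi=n^{1+o(1)}\kappa q\to\infty,\qquad\operatorname{Var}\Xi\le\mathbb E\,\Xi+n^{1+o(1)}\kappa^2q^{3/2}.$$
Since $q\ge n^{-2+\varepsilon}$, Chebyshev's inequality gives
$$\Pr[\Xi=0]\le o(1)+n^{-1+o(1)}q^{-1/2}=o(1).$$
Lemma 4.6 completes the proof. ∎

## 5 Equal sizes

### 5.1 Achievability analysis

Three arguments are needed. For large clusters, Lemma 5.1 shortens the previous description by arranging the misplaced points in cycles. For very high dimension, Lemma 5.2 describes a competitor in two stages, and Lemma 5.3 takes a union bound at each stage. Lemma 5.4 treats bounded clusters in low dimension.

**Lemma 5.1.** *Let $m\to\infty$ and $L=\max\{\frac12\log(nm\kappa),\,2\log\kappa\}$. If $J\ge(1+\varepsilon)L$, then the worst-case error is $o(1)$.*

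*Proof.* Now $|I_k|=|O_k|$ for every pure cluster. Combine bijections $I_k\to O_k$ into a single map $\sigma$. This map determines the sets $I_k$, since $i$ moves to the true cluster of $\sigma(i)$.

The $d$ arcs $i\to\sigma(i)$ form disjoint paths and cycles. Every path starts in a broken cluster, and every cycle has length at least two. Given the broken clusters, describe the starting points of the paths, the number of cycles, and all lengths. This costs $O(cm+d+1)=o(R\log n)$.

Choose the first point of each cycle uniformly. Along a path or cycle, choose the point $j$ that follows $i$ with probability $w(z(i),z(j))/m$. The closing arc of a cycle costs nothing. By Lemma 4.2, the terms involving $\gamma$ total at most $2\gamma R=o(R\log n)$.

Apart from these terms, a path with $t$ arcs costs $t\log(m\kappa)$, and a cycle with $t\ge2$ arcs costs $\log n+(t-1)\log(m\kappa)$. Since $m\kappa\le n$, both are at most $\frac t2\log(nm\kappa)$.

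Together with the first part of Lemma 4.4, this gives $H(\mathcal C)\le LD+o(R\log n)$. The proof of Theorem 1 now applies unchanged. ∎

**Definition 5.1.** A true cluster is *split* if it is not a cluster of $\mathcal C$. From now on, $c$ denotes the number of split clusters, and $\ell$ the number of cells inside them. A pair of points is *lost* if it lies within a cluster of $\mathcal G$ but not of $\mathcal C$, and *gained* in the opposite case. There are equally many lost and gained pairs, say $N$ of each. With $g(a)=a(m-a)/(m-1)$, put
$$W=\frac{2N}{m-1}=\sum_{\text{cells }A}g(|A|).$$

Since $g(a)\ge1$ for $1\le a\le m-1$, and by (2),
$$2c\le\ell\le W,\qquad S\ge N\Delta^2/m. \tag{6}$$

**Lemma 5.2.** *The cells of a competitor can be described at cost $H_1$, and the competitor given its cells at cost $H_2$, where*
$$H_1\le c\log(n/c)+(W-\ell)\log m+O(W),\qquad H_2\le(\ell-c)\log c+O(W).$$

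*Proof.* The set of split clusters costs $c\log(K/c)+O(c)$.

Consider a split cluster with cell sizes $a_0\ge a_1\ge\dots\ge a_b$, and let $j=m-a_0$. Describe $j$ and the set of $j$ points outside the largest cell. By Lemma A.3 and $g(j)=g(a_0)$, this costs at most $g(a_0)\log m+O(j)$. Describe the least element and the size of every other cell, at total cost $O(j)$. Completing a cell of size $a_i$ then costs
$$\log\binom{m-1}{a_i-1}=\log\Big[\frac{a_i}m\binom m{a_i}\Big]\le(g(a_i)-1)\log m+2a_i .$$
The cluster therefore costs at most
$$\Big(1+\sum_{i=0}^b(g(a_i)-1)\Big)\log m+O(j).$$
Moreover $\sum_ig(a_i)\ge m(m-a_0)/(m-1)\ge j$. Summing over split clusters bounds $H_1$.

Finally, the $\ell$ cells are grouped into $c$ new clusters. There are at most $c^\ell/c!\le c^{\ell-c}e^c$ such groupings, which bounds $H_2$. ∎

The next proof uses Gallager's device of excluding an atypical event before taking the union bound [10]. Lost and gained pairs are also treated separately in the analysis of a single hidden community in [11].

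**Lemma 5.3.** *Let $m\le\sqrt n$ and $p/(m\log n)\to\infty$. If $J\ge(1+\varepsilon)\log n$, then the worst-case error is $o(1)$.*

*Proof.* By (3), $\Delta^2/\log n\to\infty$. By Lemma 5.2, $H_1+H_2\le2W\log n$. A union bound shows that, with high probability, $\langle V,Z\rangle\le\sqrt{6SW\log n}$ for every competitor. Since $W\le4S/\Delta^2$ by (6), this bound is $o(S)$.

Let $A_-$ and $A_+$ be the adjacency matrices of the lost and gained pairs, divided by $m$. Then $P_{\mathcal C}-P_{\mathcal G}=A_+-A_-$. These two matrices have disjoint supports, operator norms at most $1$, and squared Frobenius norms $2N/m^2$. Put
$$U_\pm=\pm\frac{m\,Q(A_\pm)}{(m-1)\Delta^2}.$$
By (6), $mS/((m-1)\Delta^2)\ge W/2$. So it suffices to show that, with high probability, every competitor satisfies
$$U_-+U_+\le(1-\varepsilon/12)\,W/2. \tag{7}$$

Let $a,b\ge0$ with $a+b\le1$. Apply the second part of Lemma 4.1 to $bA_+-aA_-$ with $\lambda=\frac{4m\log n}{(m-1)\Delta^2}=o(1)$. Using (3), we get
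$$\log\mathbb E\,e^{4(aU_-+bU_+)\log n}\le(1+o(1))\frac{16\bar p\log^2n}{\Delta^4}(a^2+b^2)W\le(1-\tfrac\varepsilon3)(a^2+b^2)W\log n. \tag{8}$$

Let $\eta=\varepsilon/24$ and $y=\log c/\log n$. Let $b$ be the point of $[\frac12,1-\eta]$ nearest to $y$, and let $a=1-b$. The quantities $U_-,W,a,b$ depend only on the cells.

Apply (8) with $(a,0)$ and take a union bound over families of cells. Then apply it with $(a,b)$ and take a union bound over competitors. Except with probability $2n^{-\eta^2}$, every competitor satisfies
$$4aU_-\le\frac{H_1}{\log n}+\eta^2W+(1-\tfrac\varepsilon3)a^2W,$$
$$4(aU_-+bU_+)\le\frac{H_1+H_2}{\log n}+\eta^2W+(1-\tfrac\varepsilon3)(a^2+b^2)W .$$
Multiply the first inequality by $1/a-1/b\ge0$ and the second by $1/b$, and add. Since $a\ge\eta$ and $a+b=1$,
$$4(U_-+U_+)\le\frac{H_1/a+H_2/b}{\log n}+\eta W+(1-\tfrac\varepsilon3)W. \tag{9}$$

We bound the fraction in (9) using Lemma 5.2. Its $O(W)$ terms contribute $o(W)$. If $y\le1/2$, then $a=b=1/2$. Since $m\le\sqrt n$ and $c\le\ell-c$, the other terms contribute at most
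$$2c(1-y)+2(\ell-c)y+(W-\ell)\le W .$$
If $y>1/2$, then $a\ge1-y$ and $b\ge(1-\eta)y$. Since $m\le n/c$, the other terms contribute at most
$$c+(W-\ell)+\frac{\ell-c}{1-\eta}\le(1+2\eta)W .$$
In both cases $4(U_-+U_+)\le(2+4\eta-\varepsilon/3)W$, which is (7). ∎

**Lemma 5.4.** *Let $m$ be fixed and $p=o(\log n)$. If $J\ge(1+\varepsilon)\frac12\log n$, then the worst-case error is $o(1)$.*

*Proof.* Join two split clusters if they meet a common cluster of $\mathcal C$. The gain $T$ is additive over the components of this graph, so it suffices to consider competitors with one component. By (6), $R\ge c(m-1)/m\ge c/2$.

To describe such a competitor, begin by marking a uniformly chosen true cluster. Take the least point $i$ that lies in a marked cluster and is not yet assigned. Choose the other $m-1$ points $j$ of its new cluster with probabilities $w(z(i),z(j))/m$, and mark their true clusters. Repeat until all points of marked clusters are assigned. By (2), the cost is at most
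$$\log K+cm\log(2m)+\gamma mR\le\log n+o(R\log n). \tag{10}$$

Apply Lemma 4.1 with $\lambda=1/4$ and $B=P_{\mathcal C}-P_{\mathcal G}$, which has rank at most $2c$. By (3),
$$\Pr[T\ge0]\le e^{-S/8+O(pc)}\le n^{-(1+\varepsilon-o(1))R/2}.$$
By (10), these probabilities sum to $o(1)$ over the competitors with $R\ge2$.

There are at most $n^{1+o(1)}$ competitors with $R<2$. Each has $c=2$, or $c=3$ and $m=2$. Restrict all matrices to the $cm$ affected rows and subtract their mean rows, which leaves $T$ unchanged. Let $E$ and $F$ be the spaces of centered matrices whose rows are constant on the true and on the new clusters, respectively. Let $\varphi$ be the least angle between $E$ and $F$. Then $\cos\varphi$ is the second singular value of the $c\times c$ matrix $(|C\cap G_k|/m)$.

If $T\ge0$, then $X$ is at least as close to $F$ as to $E$. It therefore makes an angle of at least $\varphi/2$ with $E$. Since $M\in E$, this forces
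$$\|Z\|_2^2\ge\|M\|_2^2\sin^2(\varphi/2).$$
We evaluate the right side in the two cases.

- If $c=2$, the clusters exchange $j$ points, with $1\le j\le m/2$. Then $\sin^2(\varphi/2)=j/m$ and $\|M\|_2^2\ge m\Delta^2/2$.
- If $c=3$ and $m=2$, the true and new pairs form a hexagon. Then $\sin^2(\varphi/2)=1/4$ and $\|M\|_2^2\ge2\Delta^2$.

In both cases $\|Z\|_2^2\ge\Delta^2/2\ge2(1+\varepsilon)\log n$. The left side is a chi-square variable with $o(\log n)$ degrees of freedom. By Lemma A.1, this event has probability at most $n^{-1-\varepsilon+o(1)}$. A union bound finishes the proof. ∎

**Proof of Theorem 3.** In the low regime, pass to a subsequence on which $m\to\infty$ or $m$ is constant, and apply Lemma 5.1 or Lemma 5.4.

In the high regime, $\frac12\log(nm\kappa)=\log n$. If $K\le\sqrt n$, then $m\to\infty$ and $2\log K\le\log n$, so Lemma 5.1 applies. Otherwise $m\le\sqrt n$ and $p/(m\log n)\to\infty$, so Lemma 5.3 applies. ∎

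### 5.2 Converse analysis

We use the priors of Section 4.2 and count exchanges instead of moves.

**Proof of Theorem 4.** Let $\mathcal Z$ consist of all labelings with equal sizes that respect the anchors. There are $n^{1-o(1)}m\kappa$ pairs $\{i,j\}$ of free points in neighboring clusters. Let $\Xi$ count the pairs for which $\mathcal A_{i,z(j)}\cap\mathcal A_{j,z(i)}$ occurs.

Condition on centers and anchors as in Lemma 4.5. Disjoint pairs give independent events. Two distinct pairs that share a point involve three independent points, so their joint probability is at most $q^3n^{o(1)}$. Hence
$$\mathbb E\,\Xi=n^{1+o(1)}m\kappa q^2,\qquad\operatorname{Var}\Xi\le\mathbb E\,\Xi+n^{1+o(1)}(m\kappa)^2q^3 .$$
Here $q^2\ge(nm\kappa)^{-1+\varepsilon/2}$. This gives $\mathbb E\,\Xi\to\infty$ and, since $m\kappa\le n$, also $q\ge n^{-1+\varepsilon/2}$. Chebyshev's inequality yields
$$\Pr[\Xi=0]\le o(1)+n^{-1+o(1)}q^{-1}=o(1).$$
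By Lemma 4.6, with probability $1-o(1)$ some exchange strictly increases the likelihood. ∎

## Appendix A. Additional lemmas

**Lemma A.1** (Laurent and Massart [12]). *If $\xi\sim\chi^2_k$ and $t>0$, then $\Pr[|\xi-k|\ge2\sqrt{kt}+2t]\le2e^{-t}$.*

**Lemma A.2.** *For every label $k$, $\sum_lw(k,l)\le1$.*

*Proof.* In the high regime, all $K$ weights equal $1/K$. In the low regime, order the centers by distance from $\mu_k$, with $\mu_k$ first. Suppose the $j$-th center, $j\ge2$, is at distance $t\Delta$, so that $t\ge1$. Open balls of radius $\Delta/2$ around the centers are disjoint. Comparing volumes gives $j\le(1+2t)^p\le3^{pt^2}$, and hence $e^{-3pt^2}\le j^{-2}$. The sum is therefore at most $\frac12\sum_{j\ge1}j^{-2}<1$. ∎

**Lemma A.3.** *For $1\le j\le m$, $\log\binom mj\le g(j)\log m+j$.*

*Proof.* Concavity of the logarithm on $[1,m]$ gives $\log j\ge\frac{j-1}{m-1}\log m$. Substitute this into $\log\binom mj\le j\log(m/j)+j$. ∎

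## References

[1] X. Chen and Y. Yang, "Cutoff for exact recovery of Gaussian mixture models," *IEEE Transactions on Information Theory*, 2021.

[2] M. Ndaoud, "Sharp optimal recovery in the two component Gaussian mixture model," *Annals of Statistics*, 2022.

[3] B. Even, C. Giraud, and N. Verzelen, "Computation-information gap in high-dimensional clustering," in *COLT*, 2024.

[4] "Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components," arXiv:2612.33677, 2026.

[5] J. E. Johndrow, K. Lum, and D. B. Dunson, "Theoretical limits of microclustering for record linkage," *Biometrika*, 2018.

[6] O. Collier and A. S. Dalalyan, "Minimax rates in permutation estimation for feature matching," *Journal of Machine Learning Research*, 2016.

[7] O. E. Dai, D. Cullina, and N. Kiyavash, "Database alignment with Gaussian features," in *AISTATS*, 2019.

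[8] T. L. H. Wee, K. Y. Yang, Z. Fan, and C. Mao, "Geometric planted matchings in high dimensions: The power of multiple views," arXiv:2607.09026, 2026.

[9] R. Wang and J. Hu, "Shared information governs multi-view planted matching," arXiv:2611.32892, 2026.

[10] R. G. Gallager, *Low-Density Parity-Check Codes*. MIT Press, 1963.

[11] B. Hajek, Y. Wu, and J. Xu, "Information limits for recovering a hidden community," *IEEE Transactions on Information Theory*, 2017.

[12] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Annals of Statistics*, 2000.
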